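# Almost-Everywhere Limits to Bias Reduction in Local Linear Functional Modal Regression, with Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Almulhim, Alamari, Laksaci and Kaid estimate a conditional mode from regression quantiles that are linear in the distance to the target curve, in order to reduce the bias of the local constant fit. We ask whether the reduction can occur on a set of curves of positive probability. Suppose that the small-ball probabilities are regularly varying with positive index, that the mode is nondegenerate, and that the conditional distribution function and four of its derivatives are Lipschitz in the curve. For the uniform, triangular and quadratic kernels, at almost every curve, the local linear bias at bandwidth $h$ is $o(h)$, or $O(h^s)$ with $1<s\le2$, only if the local constant bias is too. The reason is that there is almost nowhere a first-order bias of fixed sign to remove. We find the small-ball threshold for this fact for Lipschitz functions, with its exact constant. For small-ball probabilities of power order, the exact condition on a concave modulus of continuity is Osgood's. Whenever that condition fails, we construct a model in $L^2$ where the local linear fit lowers the bias from order $h$ to $O(h^2)$ at every curve.

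**Keywords:** functional statistics; conditional mode; quantile regression; bias; small-ball probability; Osgood condition

**MSC:** 62G08; 62G20; 62R10; 28A15

## 1. Introduction

Kernel methods for functional data weight each observation by its distance to a target curve [1]. The conditional mode was estimated in this way in [2]. The idea of locating it by minimizing the derivative of the conditional quantile was studied in [3] for linear quantile models and in [4] for a functional local constant fit.

Almulhim et al. [5], following [6], replace the constant by a function $A+B\,m(x,\cdot)$ of the distance to the target $x$. They bound the error and, with reference to [7], argue in their Section 4 that the fitted slope makes the bias of smaller order. The local constant bias that it should remove was identified by Ferraty, Mas and Vieu [8]. For a regression function $g$, its leading term is proportional to $\varphi_x'(0)h$, where
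$$\varphi_x(r)=\mathbb E[g(F)-g(x)\mid m(x,F)=r].$$
Their assumption H4 requires $\varphi_x'(0)\ne0$.

These results concern one fixed $x$. In prediction, $x$ is drawn from the law of $F$, so it matters whether the gain has positive probability. In $\mathbb R^p$, with a smooth positive density and a smooth regression function, odd powers of the distance cancel by reflection symmetry. This is why the theory of radial extrapolation in [9,10] uses only even powers. A functional covariate need have neither a density nor a symmetry. Ball averages in metric spaces are studied in [11], under a doubling condition and with the normalization $h^{-2}$.

We show that the first-order cancellation needs only the symmetry of the distance. Our results are the following.

1. For Lipschitz models with regularly varying small-ball probabilities and the usual kernels, the two fits attain the same bias bounds, from $o(h)$ to $O(h^2)$, at almost every curve (Theorem 1). No expansion of $\varphi_x$ is assumed.
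2. In any separable semi-metric space, a Lipschitz function can have a first-order bias of fixed sign on a set of positive probability only beyond an explicit superpolynomial small-ball decay. The constant in this threshold is sharp (Theorem 2).
3. For small-ball probabilities of power order, a concave modulus of continuity excludes such a bias exactly when it satisfies Osgood's condition. Otherwise the gain sought in [5] can occur at every curve (Theorem 3).

The starting idea is that reversible random walks of subexponential growth have zero speed [12,13]. That principle does not apply directly, because the bias is known only on a measurable set, which a walk may leave at once. We also average over radii, as in [11], and one example uses a weighted form of the canopy tree [14].

Section 2 defines the estimators and their biases. Section 3 states the results and Section 4 discusses their scope. Section 5 contains the two constructions, and Appendix A the remaining proofs.

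## 2. The $L^1$ Mode Estimators and Their Biases

Let $(F_i,R_i)$, $i\le n$, be independent copies of $(F,R)$. Here $R$ is real and $F$ has a Borel law $\mu$ on a separable semi-metric space $(\mathcal H,m)$, so that $m$ is symmetric and satisfies the triangle inequality. We identify points at distance zero and keep only the support of $\mu$. Balls are closed, and $\alpha_x(h)=\mu(B(x,h))>0$.

Write $D(\cdot|x)$, $d(\cdot|x)$ and $QR_q(x)$ for the conditional distribution function, density and quantile. The mode $MR(x)$ is the quantile at the level minimizing $\partial_qQR_q(x)$ over an interval $[q_0,q_1]\subset(0,1)$.

Throughout, the kernel $K$ is nonincreasing and $C^1$ on $[0,1]$, positive on $[0,1)$ and zero on $(1,\infty)$, with $K(0)=1$. With $L_q(y)=y(q-\mathbf 1_{y<0})$, let $\widehat A(q)$ be the intercept of a minimizer of
$$\sum_{i=1}^nL_q\big(R_i-A-B\,m(x,F_i)\big)K\big(m(x,F_i)/f_n\big).\tag{1}$$
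The estimator of [5] is $\widehat{MR}{}^L(x)=\widehat A(\hat q)$, where $\hat q$ minimizes $\widehat A(q+b_n)-\widehat A(q-b_n)$ over $[q_0,q_1]$. Imposing $B=0$ gives the local constant estimator $\widehat{MR}{}^C(x)$. The superscript $\bullet$ stands for either $L$ or $C$.

Let $A^\bullet_h(q)$ be the intercept minimizing the expectation of (1) at bandwidth $h$, with $L_q(R_i)$ subtracted from each loss for integrability. Let $q_h$ minimize $\partial_qA_h^\bullet$ over $[q_0,q_1]$. The **mode bias** is
$$\mathcal B_h^\bullet(x)=A^\bullet_h(q_h)-MR(x).$$
Proposition 1 shows that this is the deterministic term contributed by $f_n$ to the estimation error.

We also need the linear analogues. For a function $g$ and $t=m(x,F)/h$, put
$$S_j(h)=\mathbb E[t^jK(t)],\qquad U_j(h)=\mathbb E[t^jK(t)(g(F)-g(x))],$$
$$T^C_hg(x)=\frac{U_0}{S_0},\qquad T^L_hg(x)=\frac{S_2U_0-S_1U_1}{S_0S_2-S_1^2}.$$
We say that $g$ **drifts** at $x$ if $\liminf_{h\to0}T_h^Cg(x)/h>0$, or if this holds for $-g$.

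## 3. Main Results

The letters $c,C$ denote positive constants, and "almost every" refers to $\mu$. We use the following conditions.

**(H1)** For almost every $x$ there is $\kappa(x)\in(0,\infty)$ such that $\alpha_x(th)/\alpha_x(h)\to t^{\kappa(x)}$ as $h\to0$, for all $t>0$.

**(H2)** For a compact interval $I$, the map $x\mapsto D(\cdot|x)$ is continuous into $C^4(I)$. For each $x$, the density is positive on $I$ and the quantiles of levels in $[q_0,q_1]$ are interior to $I$. The function $\partial_qQR_q(x)$ has a unique minimizer on $[q_0,q_1]$. This minimizer is interior, and $\partial_q^3QR_q(x)>0$ there.

**(H3)** $\|D(\cdot|x)-D(\cdot|z)\|_{C^4(I)}\le C\,m(x,z)$ for all $x,z$.

**(H4)** There are $k\ge0$ and a function $\Pi(u)\asymp u^k$ on $(0,1]$ such that
$$(1-t)K(t)=\int_0^1K(t/u)\,\Pi(u)\,du,\qquad t\ge0.$$

For a nonnegative distance, (H1) expresses conditions (B1) and (B3) of [5]. Indeed, a limit of $\alpha_x(th)/\alpha_x(h)$ must be $t^\kappa$ with $\kappa\in[0,\infty]$, and the limiting design matrix is singular when $\kappa$ is $0$ or $\infty$. Under (H1),
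$$S_j(h)/\alpha_x(h)\to\kappa\int_0^1t^{j+\kappa-1}K(t)\,dt,\tag{2}$$
and the limit of the matrix $(S_{i+j}/\alpha_x)_{i,j=0,1}$ is positive definite.

Condition (H3) is the case $b=1$ of (B2) in [5], strengthened to include derivatives in the response. Condition (H4) holds for the uniform kernel, for $1-t$, and for the kernel $1-t^2$ used in [5]. The corresponding functions $\Pi$ are $1$, $2u$ and $(1+3u^2)/2$.

**Theorem 1.** *Under (H1)–(H4), for almost every $x$ and every $s\in(1,2]$, as $h\to0$,*
$$\mathcal B^L_h(x)=o(h)\iff\mathcal B^C_h(x)=o(h),\qquad \mathcal B^L_h(x)=O(h^s)\iff\mathcal B^C_h(x)=O(h^s).$$
*For each fixed $q\in[q_0,q_1]$, the same holds for the quantile biases $A^\bullet_h(q)-QR_q(x)$.*

The next two theorems do not assume (H1)–(H4). Put
$$\Lambda(h)=\frac{\log(1/h)\,\log\log(1/h)}{\log\log\log(1/h)}.$$

**Theorem 2.** *(i) Let $\mu$ be arbitrary and $g$ locally Lipschitz. At almost every $x$ at which $g$ drifts,*
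$$\liminf_{h\to0}\frac{\log(1/\alpha_x(h))}{\Lambda(h)}\ge2.$$
*(ii) For every $a>2$ there are a compactly supported law on $C[0,1]$, with the supremum distance, and a Lipschitz function $g$ on its support such that, at almost every $x$, $g$ drifts and $\log(1/\alpha_x(h))\sim a\Lambda(h)$.*

**Theorem 3.** *Let $\omega$ be continuous, increasing and concave on $[0,\infty)$, with $\omega(0)=0$.*

*(i) Suppose that $\int_0^1dr/\omega(r)=\infty$. Suppose also that, for some $\kappa>0$ and almost every $x$, $\alpha_x(h)\asymp h^\kappa$ as $h\to0$, with constants that may depend on $x$. If $|g(x)-g(z)|\le\omega(m(x,z))$ for all $x,z$, then $g$ drifts only on a null set.*

*(ii) Suppose that $\int_0^1dr/\omega(r)<\infty$. There is a model with $\mathcal H\subset L^2[0,1]$ that satisfies (H2), and (H3) with $\omega(m)$ in place of $m$, in which for every $x\in\mathcal H$*
$$\alpha_x(h)\sim c_xh^2,\qquad \mathcal B_h^C(x)\sim c_x'h,\qquad \mathcal B_h^L(x)=O(h^2),$$
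*with $c_x,c_x'>0$. On the same space, a function of modulus $\omega$ drifts at every point.*

Theorem 1 rests on two propositions. For fixed $x$, write $D_r(y)=\mathbb P(R\le y\mid m(x,F)=r)$ and $D_0=D(\cdot|x)$.

**Proposition 1.** *Assume (H2). Let $x$ satisfy the limit in (H1) and $\|D_r-D_0\|_{C^4(I)}=O(r)$. Then the biases are well defined for small $h$. With $M=MR(x)$ and $Q=QR_q(x)$,*
$$\mathcal B^\bullet_h(x)=-\frac{T_h^\bullet[d'(M|\cdot)](x)}{d''(M|x)}+O(h^2),\qquad A_h^\bullet(q)-Q=-\frac{T_h^\bullet[D(Q|\cdot)](x)}{d(Q|x)}+O(h^2).\tag{3}$$
*If $f_n$, $b_n$ and $\log n/(nb_n^2\alpha_x(f_n))$ tend to zero, then, in the almost complete sense,*
$$\widehat{MR}{}^\bullet(x)-MR(x)=\mathcal B^\bullet_{f_n}(x)+O(b_n)+O_{a.co.}\Big(\Big(\frac{\log n}{nb_n^2\alpha_x(f_n)}\Big)^{1/4}\Big).\tag{4}$$

**Proposition 2.** *Assume (H1) and (H4), and let $g$ be locally Lipschitz. For almost every $x$, $T_h^Lg(x)=o(h)$ if and only if $T_h^Cg(x)=o(h)$. The same holds with $O(h^s)$ in place of $o(h)$, simultaneously for all $s>1$.*

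**Proof of Theorem 1.** Condition (H3) gives $\|D_r-D_0\|_{C^4(I)}\le Cr$, so (3) applies. By (H2), $MR$ is continuous and $d''(MR(x)|x)<0$. The equation $d'(MR(z)|z)=0$ and (H3) then show that $MR$ is locally Lipschitz. They also give, with $M=MR(x)$,
$$d'(M|z)=-d''(M|x)\big(MR(z)-M\big)+O(m(x,z)^2).$$
By (2), both operators $T_h^\bullet$ integrate against signed measures on $B(x,h)$ of bounded total variation. Hence
$$\mathcal B^\bullet_h(x)=T_h^\bullet MR(x)+O(h^2).$$
In the same way, $D(QR_q(z)|z)=q$ shows that $QR_q$ is locally Lipschitz and that the quantile bias is $T_h^\bullet QR_q(x)+O(h^2)$. Apply Proposition 2 to $MR$ and to $QR_q$. □

Proposition 2 and Theorem 2(i) both use the following inequality.

**Lemma 1.** *Let $g$ be 1-Lipschitz, $h>0$ and $c\in(0,1]$. Suppose that $T_r^Cg(x)\ge cr$ for all $r\in[h,2h]$ and all $x$ in a nonempty set $E$, and put $\delta=\operatorname{dist}(\cdot,E)$. Let $\phi>0$ be such that $\log\phi$ is $c/(10h)$-Lipschitz and $\int\phi(z)\alpha_z(3h)\,\mu(dz)<\infty$. Then*
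$$\int\phi(z)\,\alpha_z(h)\,\mu(dz)\le C\int\phi(z)\min\{\delta(z)/h,1\}\,\alpha_z(3h)\,\mu(dz),$$
*where $C$ depends only on $c$ and $K$.*

## 4. On the Scope of the Results

- **Comparison with existing results.** Under (H1), $\varphi_x'(0)\ne0$ implies drift, while $\log(1/\alpha_x(h))=o(\Lambda(h))$. For a Lipschitz regression function, Theorem 2 therefore gives $\varphi_x'(0)=0$ at almost every curve where this derivative exists. For such functions and the fractal processes of [8], assumption H4 of that paper fails almost everywhere. This extends the first-order Euclidean cancellation behind [9,10] to designs with no density and no linear structure.

- **Bias reduction.** Under (H1)–(H4), an improvement to $o(h)$ or $O(h^s)$, $1<s\le2$, is confined to a null set. That set need not be empty: if $F$ is uniform on $[0,1]$ and $g(z)=z$, then $T_h^Lg(0)=0$ and $T_h^Cg(0)\asymp h$. The slope has a cost at every curve satisfying (H1). For the uniform kernel, it multiplies the second moment of the weights by $S_0S_2/(S_0S_2-S_1^2)\to(\kappa+1)^2$. In contrast, Theorem 3(ii) with $\omega(r)=r^b$ shows that a gain at every curve is possible for each Hölder exponent $b<1$ allowed in [5].

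- **Limits.** Theorem 1 compares pointwise orders of bias. It does not compare constants, or integrated and uniform risks, which boundary layers can affect. It does not concern fits on signed coordinates, as in [6,15]. Theorem 2(i) places no restriction on designs with $\log(1/\alpha_x(h))\asymp h^{-\beta}$, which also violate (H1).

## 5. Constructive Part

### 5.1. A Model in Which the Slope Helps Everywhere

**Proof of Theorem 3(ii).** Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with means
$$p_n=\frac{c_0}{n(n+1)\,\omega(1/n)}\le c_0\int_{1/(n+1)}^{1/n}\frac{dr}{\omega(r)},$$
where $c_0$ is so small that all $p_n\le1/2$. Since $\sum p_n<\infty$, the sequence $\xi$ lies in the countable set $Y$ of binary sequences with finitely many ones. Each point of $Y$ has positive probability.

Give $Y$ the distance $\varrho(\xi,\xi')=1/\min\{n:\xi_n\ne\xi_n'\}$. It embeds isometrically in Hilbert space through $\xi\mapsto\sum_nc_ne_{(\xi_1,\dots,\xi_n)}$, where the vectors $e$ are orthonormal and $2c_n^2=n^{-2}-(n+1)^{-2}$. Let $V$ be uniform on $(0,1)^2$ and independent of $\xi$. Take $F=(V,\xi)$, with $m^2=|V-V'|^2+\varrho^2$. This space is isometric to a subset of $L^2[0,1]$.

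Define
$$g(V,\xi)=\sum_n\xi_n2^{-(\xi_1+\dots+\xi_n)}v_n,\qquad v_n=\frac1{n+1}+\frac{2\omega(1/n)}{c_0}.$$
The $v_n$ decrease, so the terms of index at least $n$ sum to a number in $[0,v_n]$. Concavity gives $v_n\le C\omega(1/n)$. Thus $g$ has modulus $C\omega$.

Put $\gamma_n=\mathbb E\sum_{i\ge n}\xi_i2^{-(\xi_n+\dots+\xi_i)}v_i$. Conditioning on $\xi_n$ gives
$$\gamma_n=\tfrac12p_nv_n+(1-\tfrac12p_n)\gamma_{n+1}.$$
The sequence $1/n$ satisfies the same recursion. Hence $|\gamma_n-1/n|$ is nondecreasing. It tends to zero, so $\gamma_n=1/n$.

Fix $x=(v,\zeta)$, where $\zeta$ has $k$ ones. Near zero, $|V-v|^2$ has the constant density $\pi$. Therefore $\alpha_x(h)\sim\pi\,\mathbb P(\xi=\zeta)h^2$. Moreover, for small $r$, the law of $\xi$ given $m(x,F)=r$ is its law given $\varrho(\xi,\zeta)\le r$. The latter event fixes exactly the digits before $\lceil1/r\rceil$. Consequently, for small $r$,
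$$\varphi_x(r)=\frac{2^{-k}}{\lceil1/r\rceil}=2^{-k}r+O(r^2).\tag{5}$$
By (2), $T_h^Cg(x)/h$ has a positive limit, and $T_h^Lg(x)=O(h^2)$.

Finally, choose $\varepsilon>0$ with $\varepsilon g\le1/10$, and set
$$d(y|z)=\tfrac34(1-y^2)(1+\varepsilon g(z)y),\qquad |y|\le1.$$
These densities have negative second derivative and mode in $[0,1/20]$. Condition (H2) holds with $I=[-3/4,3/4]$ and $[q_0,q_1]=[1/4,3/4]$. Since the density is affine in $g$, (H3) holds with $\omega(m)$, and (5) gives $\|D_r-D_0\|_{C^4(I)}=O(r)$. Also,
$$d'(M|z)=\tfrac34\varepsilon(1-3M^2)(g(z)-g(x)).$$
Formula (3) now gives both bias statements. □

### 5.2. A Lipschitz Function That Drifts Almost Everywhere

**Proof of Theorem 2(ii).** Since $a>2$, we can choose $\rho\in(\sqrt2,2)$ and $\varepsilon\in(0,1)$ such that $\sigma=2/\rho$ satisfies $(1-\varepsilon)a\log_2\sigma>1$. Note that $1<\sigma<\rho$.

*One tree.* In the complete binary tree of depth $N$, let $t(v)$ be the height of a vertex, with leaves at height zero. Give $v$ probability proportional to $\rho^{t(v)}$. Then height $t$ has probability $\asymp\sigma^{-t}$, and $v$ has probability $\asymp2^{-N}\rho^{t(v)}$.

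Fix $v$ of height $t\le(1-\varepsilon)N$. For an integer $r\ge0$, let $\Delta(r)$ be the mean height in the ball of radius $r$ about $v$, minus $t$. A geodesic from $v$ within this ball goes up $i$ edges and then down $l$ edges, where
$$0\le i\le i^*=\min(r,N-t),\qquad 0\le l\le l(i)=\min(r-i,t+i).$$
The endpoints of type $(i,l)$ have total mass proportional to $c_{il}\rho^i\sigma^l$, with $c_{il}=1$ if $il=0$ and $c_{il}=1/2$ otherwise.

Each unit increase of $i$ multiplies $\rho^i\sigma^{l(i)}$ by at least $\rho/\sigma>1$. The mass thus decays geometrically away from $(i^*,l(i^*))$, and $\Delta(r)=i^*-l(i^*)+O(1)$ uniformly. If $i^*<r$, then $i^*\ge\varepsilon N\ge\varepsilon l(i^*)$. If $r\le\varepsilon N$, then $i^*=r$, and each type with $l>i$ can be paired with the heavier admissible type $(l,i)$. Hence
$$\Delta(r)\ge-(1-\varepsilon)r-C\ \text{ for all } r,\qquad \Delta(r)\ge\max(0,r-C)\ \text{ for } r\le\varepsilon N.\tag{6}$$

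*The product.* Take independent vertices $x_j$ in trees of depths $N_j=\lceil a\log_2(j+1)\rceil$. Put $\ell_1=1$, $\ell_j=\ell_{j-1}(\log N_j)/N_j$ and $s_j=N_j\ell_j$. Then $s_j$ decreases, and
$$s_{j+1}=o(s_j),\qquad \ell_j=o(s_{j+1}),\qquad s_{j+2}=o(\ell_j).$$
Define
$$m(x,z)=\sup_j\ell_j\operatorname{dist}(x_j,z_j),\qquad g(x)=\sum_j\ell_j\,t(x_j).$$
The product is compact, so it embeds isometrically in $C[0,1]$ by the Banach–Mazur theorem.

For $x\ne z$, let $j$ be the first index with $\ell_j\le m(x,z)$. Earlier coordinates agree. Coordinates $j$ and $j+1$ each change $g$ by at most $m(x,z)$, and the later ones by at most $\sum_{i\ge j+2}s_i\le C\ell_j$. So $g$ is Lipschitz.

*Drift.* The series $\sum_j\sigma^{-(1-\varepsilon)N_j}$ converges. Almost surely, therefore, $t(x_j)\le(1-\varepsilon)N_j$ for all large $j$. The finitely many exceptional coordinates are constant on small balls about $x$.

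Balls are products, so the mean of $g-g(x)$ on $B(x,h)$ is $\sum_i\ell_i\Delta_i(\lfloor h/\ell_i\rfloor)$. Choose $j$ with $\varepsilon s_{j+1}<h\le\varepsilon s_j$. By (6):

- the terms $i<j$ are nonnegative;
- term $j$ is at least $h-o(h)$;
- term $j+1$ is at least $-(1-\varepsilon)h-o(h)$.

The other terms total $O(s_{j+2})=o(h)$. Thus the mean is at least $\varepsilon h/2$ for small $h$.

For a general kernel, write $K(t)=\mathbb P(\Theta\ge t)$ with $\Theta\in(0,1]$. Increasing functions of $\Theta$ are positively correlated, so
$$U_0(h)\ge\tfrac12\varepsilon h\,\mathbb E[\Theta\,\alpha_x(\Theta h)]\ge\tfrac12\varepsilon h\,\mathbb E[\Theta]\,S_0(h).$$
Hence $g$ drifts at $x$.

*Small balls.* For large $j$ and $\ell_{j+1}\le h<\ell_j$, the ball fixes the first $j$ coordinates and leaves those after $j+2$ free. The strong law gives $\sum_{i\le j}t(x_i)=O(j)$ almost surely. Therefore
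$$\log(1/\alpha_x(h))=\sum_{i\le j}N_i\log2+O(j)\sim aj\log j.$$
Since $\log(1/h)\sim j\log\log j$, we have $\Lambda(h)\sim j\log j$. □

## Appendix A. Proofs of the Remaining Results

A locally Lipschitz function is Lipschitz on each of countably many open balls covering $\mathcal H$, and each restriction has a Lipschitz extension to $\mathcal H$. In Theorem 2(i) and Proposition 2 we may therefore take $g$ to be 1-Lipschitz.

The map $r\mapsto T_r^Cg(x)$ is right-continuous. So the drift set is a countable union of measurable sets $E$ on which $g$ or $-g$ satisfies, for some $c\in(0,1]$ and $h_0>0$,
$$T_r^Cg(x)\ge cr\qquad(x\in E,\ 0<r<h_0).\tag{A1}$$

Put $\bar K(t)=\int_1^2K(t/u)\,du$. This function is Lipschitz, and $\frac12K(2/3)\mathbf 1_{[0,1]}\le\bar K\le\mathbf 1_{[0,2]}$. Define
$$w_h(x)=\int\bar K\Big(\frac{m(x,z)}h\Big)\mu(dz),\qquad G_h(x)=\int(g(z)-g(x))\bar K\Big(\frac{m(x,z)}h\Big)\mu(dz).$$
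Then $G_h(x)/w_h(x)$ is a weighted average of $T_r^Cg(x)$ over $r\in[h,2h]$.

Suppose that $g$ has concave modulus $\omega$ and that $m(x,z)\le h$. The kernels centered at $x$ and $z$ differ by at most $Cm(x,z)/h$ and vanish outside $B(x,3h)$. Also, $\omega(3h)r/h\le3\omega(r)$ for $r\le3h$. It follows that
$$|G_h(z)-G_h(x)|\le C\omega(m(x,z))\,\alpha_x(3h),\qquad h|w_h(z)-w_h(x)|\le Cm(x,z)\,\alpha_x(3h).\tag{A2}$$
By symmetry, $\alpha_z(3h)$ may replace $\alpha_x(3h)$.

Finally, if $\phi\ge0$ and $\int\phi w_h\,d\mu<\infty$, exchanging the two variables gives
$$\int\phi G_h\,d\mu=\frac12\iint(\phi(x)-\phi(z))(g(z)-g(x))\bar K\Big(\frac{m(x,z)}h\Big)\mu(dx)\mu(dz).\tag{A3}$$

**Proof of Lemma 1.** On $E$ we have $G_h\ge chw_h$. Use (A2) when $\delta(z)<h$, and $G_h\ge-2hw_h$ otherwise. For every $z$, this gives
$$G_h(z)\ge chw_h(z)-C\min\{\delta(z),h\}\,\alpha_z(3h).$$
If $m(x,z)\le2h$, then $|\phi(x)-\phi(z)|\le(e^{c/5}-1)\phi(x)\le c\phi(x)/2$. Thus (A3) is at most $\frac12ch\int\phi w_h\,d\mu$. Combine the two bounds and use $\alpha_z(h)\le Cw_h(z)$. □

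**Proof of Theorem 2(i).** Let $E$ be nonempty and satisfy (A1), and put $\delta=\operatorname{dist}(\cdot,E)$. Fix an integer $J\ge1$, and set $\theta=2^{-J}$ and $\eta=c\,6^{-J}/100$. Constants may depend on $J$. For $h<6^{-J-1}h_0$, put $\chi=\min(\delta/h,1)$ and
$$\Phi(x)=\int e^{-\eta m(x,z)/h}\mu(dz),\qquad Z(x)=\int\chi(z)e^{-3\eta m(x,z)/h}\mu(dz).$$

*Step 1: a pointwise bound.* Fix any $x\in\mathcal H$. Let $\psi(z)=e^{-3\eta m(x,z)/h}$ and $V(r)=\sup_z\psi(z)\alpha_z(r)$. For $r=3h6^i$ with $0\le i<J$, apply Lemma 1 at scale $2r$ with $\phi=\psi^2$.

For each $z$, the left side is at least $C^{-1}\psi(z)^2\alpha_z(r)^2$, because $\alpha_y(2r)\ge\alpha_z(r)$ for $y\in B(z,r)$. The right side is at most $CZ(x)V(6r)$. Hence
$$V(r)^2\le CZ(x)V(6r).$$
Also $V(3h6^J)\le C\int\psi\,d\mu\le C\Phi(x)$. Iterating,
$$\alpha_x(3h)\le V(3h)\le CZ(x)^{1-\theta}\Phi(x)^\theta.\tag{A4}$$
In particular, $Z>0$.

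*Step 2: summation over scales.* Put $u=\alpha_x(h)/\Phi(x)$, $\zeta=Z(x)/\Phi(x)$ and $\mathcal I(h)=\int\chi e^{-\eta\delta/h}d\mu$. The logarithm of
$$\phi=e^{-\eta\delta/h}Z^{\theta-1}\Phi^{-\theta}$$
is $4\eta/h$-Lipschitz, and (A4) gives $\phi(z)\alpha_z(3h)\le Ce^{-\eta\delta(z)/h}$. Lemma 1 therefore yields
$$\int_Eu\,\zeta^{\theta-1}d\mu\le C\,\mathcal I(h).$$

For $x\in E$ we have $m(x,z)\ge\delta(z)$ and $\Phi(x)\ge e^{-\eta m(x,z)/h}\Phi(z)$. Hence
$$\frac{e^{-3\eta m(x,z)/h}}{\Phi(x)}\le e^{-\eta\delta(z)/h}\,\frac{e^{-\eta m(x,z)/h}}{\Phi(z)}.$$
Multiplying by $\chi(z)$ and integrating first in $x$ gives $\int_E\zeta\,d\mu\le\mathcal I(h)$.

Let $p=1/(2-\theta)$. Considering separately $\zeta\ge u^p$ and $\zeta<u^p$, we see that $u^p\le\zeta+u\zeta^{\theta-1}$. So $\int_Eu^p\,d\mu\le C\,\mathcal I(h)$. The sum $\sum_k\min(\delta e^k,1)\exp(-\eta\delta e^k)$ is bounded uniformly in $\delta\ge0$, so $\sum_k\mathcal I(e^{-k})<\infty$. Writing $u_k$ for $u$ at $h=e^{-k}$, we conclude that
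$$\sum_{k\ge1}u_k(x)^p<\infty\quad\text{for almost every }x\in E.\tag{A5}$$

*Step 3: counting scales.* Fix such an $x$ and $\varepsilon\in(0,1)$. The numbers $\lambda_k=-\log\alpha_x(e^{-k})$, $k\in\mathbb Z$, are nonnegative and nondecreasing. Hence
$$\sum_{k=1}^N(\lambda_k-\lambda_{k-j})\le j\lambda_N.\tag{A6}$$
It suffices to consider large $N$ with $\lambda_N\le N\log N$. Put $j_N=\lceil(1+\varepsilon)\log\log N\rceil$. Call $k\in\{1,\dots,N\}$ *good* if
$$u_k\le N^{-(1-\varepsilon)/p}\qquad\text{and}\qquad\lambda_k-\lambda_{k-j}\le\eta e^{j-2}\ \text{ for all }j>j_N.$$
By (A5), the first condition fails for $O(N^{1-\varepsilon})$ indices. By (A6), the second fails for at most $C\lambda_N\sum_{j>j_N}je^{-j}=o(N)$ indices.

For good $k$, splitting $\Phi$ into annuli gives
$$N^{(1-\varepsilon)/p}\le\frac1{u_k}\le e^{\lambda_k-\lambda_{k-j_N}}+\sum_{j>j_N}e^{-\eta e^{j-1}+\lambda_k-\lambda_{k-j}}\le e^{\lambda_k-\lambda_{k-j_N}}+C.$$
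Take logarithms, sum over good $k$, and use (A6) with $j=j_N$. We obtain
$$\lambda_N\ge(1-o(1))(2-\theta)\frac{1-\varepsilon}{1+\varepsilon}\,\frac{N\log N}{\log\log N}.$$
The last fraction is $\Lambda(e^{-N})$. Let $\varepsilon\to0$ and $J\to\infty$. Monotonicity of $\alpha_x$ handles the intermediate radii. □

**Proof of Theorem 3(i).** Suppose the conclusion fails. Then some $E$ with $\mu(E)>0$ satisfies (A1), and $C^{-1}r^\kappa\le\alpha_x(r)\le Cr^\kappa$ for $x\in E$ and $r<h_0$. Put $\delta=\operatorname{dist}(\cdot,E)$ and
$$N(r)=\int_{\{\delta\le r\}}\omega(\delta)\,d\mu.$$
For $h<h_0/6$, use (A3) with $\phi=(1-\delta/h)_+$.

On $E$ we have $G_h\ge c'h^{\kappa+1}$. Where $\delta<h$, (A2) gives $G_h\ge-Ch^\kappa\omega(\delta)$. So the left side of (A3) is at least $c'\mu(E)h^{\kappa+1}-Ch^\kappa N(h)$.

On the right side, only pairs with $\delta(x),\delta(z)\le3h$ contribute. For these, $|\phi(x)-\phi(z)|\le(\delta(x)+\delta(z))/h$, and $w_h\le Ch^\kappa$ at both points. By concavity of $\omega$, the right side is at most $Ch^\kappa N(3h)$.

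It follows that $N(r)\ge c''r$ on some interval $(0,r_0]$. The superlevel sets of $1/\omega$ are intervals starting at zero, so
$$1\ge\mu(0<\delta\le r_0)=\int_{(0,r_0]}\frac{dN(r)}{\omega(r)}\ge c''\int_0^{r_0}\frac{dr}{\omega(r)}=\infty,$$
a contradiction. □

**Proof of Proposition 2.** Fix $x$ satisfying (H1). Condition (H4) gives
$$U_0(h)-U_1(h)=\int_0^1U_0(uh)\Pi(u)\,du,\qquad S_1(h)-S_2(h)=\int_0^1uS_1(uh)\Pi(u)\,du.\tag{A7}$$
By (2) and the first identity, a bound $o(h)$ or $O(h^s)$ passes from $T_h^Cg(x)$ to $T_h^Lg(x)$. We prove the converses.

For small $h$, put $\Psi(h)=U_0(h)/(hS_1(h))$. Then $|\Psi|\le1$, and
$$\tau_x(h):=T_h^Cg(x)/h=\Psi(h)\,S_1(h)/S_0(h),$$
where $S_1/S_0$ has a positive limit.

The normal equations are $U_j=S_jT_h^Lg(x)+S_{j+1}\beta$ for $j=0,1$, where $\beta$ is the fitted slope in $t$. By (2), both $\Psi(h)$ and $(U_0-U_1)/(h(S_1-S_2))$ equal $\beta/h+O(|T_h^Lg(x)|/h)$. With (A7), this gives
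$$\Psi(h)=\int_0^1\Psi(uh)\,p_h(u)\,du+O\big(|T_h^Lg(x)|/h\big),\tag{A8}$$
where $p_h$ is the probability density proportional to $uS_1(uh)\Pi(u)$. By (H1) and Scheffé's lemma, $p_h$ converges in $L^1$ to a density $p_0(u)\propto u^{\kappa+1}\Pi(u)$.

*The case $T_h^Lg(x)=O(h^s)$.* Consider the Markov chain with $H_0=h$ and $H_{j+1}=uH_j$, where $u$ has density $p_{H_j}$. For small $h$, the moments $\int u^{s-1}p_h(u)\,du$ are bounded by a constant less than one. Hence $\mathbb E\sum_jH_j^{s-1}\le Ch^{s-1}$, and $H_j\to0$.

For $\ell<h$, let $H^*$ be the first position in $(0,\ell]$. Optional stopping in (A8) gives
$$|\Psi(h)-\mathbb E\Psi(H^*)|\le Ch^{s-1}.$$
Given the preceding position $h'$, the density of $H^*$ on $(0,\ell]$ is proportional to $vS_1(v)\Pi(v/h')$. Since $\Pi(u)\asymp u^k$, it is at least $c$ times the probability density on $(0,\ell]$ proportional to $v^{k+1}S_1(v)$. This last density does not depend on the starting point, and $c$ depends only on $\Pi$.

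Compare any two starting points in $(0,h]$, using a level $\ell$ below both. This yields
$$\operatorname{osc}_{(0,h]}\Psi\le(1-c)\operatorname{osc}_{(0,h]}\Psi+Ch^{s-1}.$$
Thus $\Psi(h)=B+O(h^{s-1})$ for some $B$. If $B\ne0$, then $g$ drifts at $x$. By (H1) and Theorem 2(i), this occurs only on a null set, which does not depend on $s$. Elsewhere $B=0$, and $T_h^Cg(x)=O(h^s)$.

*The case $T_h^Lg(x)=o(h)$.* Let $h_i\to0$. By (A8),
$$\Psi(h_it)=\int_0^1\Psi(h_itu)\,p_0(u)\,du+o(1)$$
locally uniformly in $t>0$. The integrals are equicontinuous in $\log t$. Along a subsequence they converge locally uniformly to a bounded continuous solution of $\Psi_\infty(t)=\int\Psi_\infty(tu)p_0(u)\,du$.

The Choquet–Deny theorem [16] says that a bounded continuous function on $\mathbb R$ invariant under convolution with a probability density is constant. So $\Psi_\infty$ is constant. Consequently
$$\sup\{|\tau_x(r)-\tau_x(r')|:\ r\le r'<2r<h\}\to0\qquad(h\to0).\tag{A9}$$

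By Egorov's theorem, it suffices to treat a set $E$ on which (H1) holds and (A9) is uniform. Lebesgue's density theorem holds whenever $\limsup_{r\to0}\alpha_x(2r)/\alpha_x(r)<\infty$ almost everywhere ([17], Section 3.4). We may therefore take $x\in E$ to be a density point of $E$.

Suppose that $\tau_x(h)\not\to0$. After a possible change of sign, (A9) gives $b\in(0,1]$ and a sequence of $h\to0$ with $\tau_x\ge b$ on $[h,2h]$. For small fixed $\theta>0$, (A2) and (H1) give $G_h(z)\ge bhw_h(z)/2$ for all $z\in B(x,\theta h)$. Each such $z$ has $\sup_{[h,2h]}\tau_z\ge b/4$.

Put $r=\theta^2h$. By uniformity in (A9), for small $h$ every $z\in E'=E\cap B(x,r/\theta)$ has $\tau_z\ge b/5$ on $[r,2r]$. Apply Lemma 1 to $E'$ at scale $r$, with $\phi(z)=e^{-bm(x,z)/(50r)}$. We obtain
$$\alpha_x(r/2)^2\le C\mu\big(B(x,r/\theta)\setminus E\big)\,\alpha_x(4r/\theta)+C\sum_{j\ge0}e^{-b2^j/(50\theta)}\alpha_x(5\cdot2^jr/\theta)^2,$$
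with $C$ independent of $\theta$ and $h$.

By (H1) and $\alpha_x\le1$, there is $C_x$ such that $\alpha_x(tv)\le C_xt^{C_x}\alpha_x(v)$ for all $t\ge1$ and $v>0$. Divide the last display by $\alpha_x(r/2)^2$. The first term on the right tends to zero as $h\to0$, since $x$ is a density point. The second tends to zero as $\theta\to0$, uniformly in $h$. This is a contradiction, so $\tau_x(h)\to0$. □

**Proof of Proposition 1.** We treat the local linear fit. For the local constant fit, delete the slope throughout.

Let $\nu_h$ be the law of $t=m(x,F)/h$, weighted by $K(t)$ and normalized. Put $v=(1,t)^\top$ and $\Sigma_h=\int vv^\top d\nu_h$. By (2), $\Sigma_h$ has a positive definite limit. The normalized expected criterion is convex in $\gamma=(A,\beta)$, where $\beta=Bh$. Its gradient is
$$\Gamma_h(\gamma,q)=\int\big(D_{ht}(A+\beta t)-q\big)v\,d\nu_h.$$

Replacing $D_{ht}$ by $D_0$ changes this map by $O(h)$ in $C^4$ near $\gamma_0(q)=(QR_q(x),0)$. The modified map vanishes at $\gamma_0(q)$, and its Jacobian is uniformly positive definite nearby. The implicit function theorem gives a unique minimizer $\gamma_h(q)=(A_h(q),\beta_h(q))$, with $\|\gamma_h-\gamma_0\|_{C^3}=O(h)$ on a neighborhood of $[q_0,q_1]$.

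By (H2), for small $h$ the level $q_h$ is then unique, and
$$A_h''(q_h)=0,\qquad A_h(q_h)=M+O(h),\qquad A_h'(q)-A_h'(q_h)\ge c(q-q_h)^2\ \text{ on }[q_0,q_1].\tag{A10}$$

The weight $W(t)=(1,0)\Sigma_h^{-1}v$ is bounded on $[0,1]$ and satisfies $\int W\,d\nu_h=1$ and $\int tW\,d\nu_h=0$. From $\Gamma_h=0$ we get
$$q=\int D_{ht}(A_h+\beta_ht)\,W\,d\nu_h.$$
Expanding at $Q$ gives the second formula in (3).

Next, differentiate twice in $q$ and evaluate at $q_h$:
$$0=\int\Big[D_{ht}''(A_h+\beta_ht)(A_h'+\beta_h't)^2+D_{ht}'(A_h+\beta_ht)\,\beta_h''t\Big]W\,d\nu_h.$$
Here $\beta_h,\beta_h',\beta_h''$ are $O(h)$, and $D_{ht}'(A_h+\beta_ht)=D_0'(M)+O(h)$. So the second term integrates to $O(h^2)$. In the first term,
$$D_{ht}''(A_h+\beta_ht)=D_{ht}''(M)+D_0'''(M)(\mathcal B_h^L+\beta_ht)+O(h^2),$$
which is $O(h)$ because $D_0''(M)=0$. Since $A_h'$ is bounded away from zero, we obtain
$$\int D_{ht}''(M)\,W\,d\nu_h+D_0'''(M)\,\mathcal B_h^L=O(h^2).$$
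This is the first formula in (3).

For (4), take $h=f_n$ and $\epsilon_n^2=\log n/(n\alpha_x(h))$. The normalized criterion (1) has the subgradient
$$\widehat\Gamma(\gamma,q)=\frac1{nS_0(h)}\sum_i\big(\mathbf 1\{R_i\le A+\beta t_i\}-q\big)v_iK(t_i),$$
whose mean is $\Gamma_h$. Each coordinate is monotone in each of $A$, $\beta$ and $q$, because $t_i\ge0$. Moreover, $\Gamma_h$ is uniformly Lipschitz near the graph of $\gamma_0$. Bernstein's inequality on a grid of mesh $1/n$ therefore gives $\sup|\widehat\Gamma-\Gamma_h|=O_{a.co.}(\epsilon_n)$ on a fixed neighborhood of that graph.

Outside events of summable probability, it follows that $\langle\widehat\Gamma(\gamma,q),\gamma-\gamma_h(q)\rangle>0$ on the spheres $|\gamma-\gamma_h(q)|=C\epsilon_n$, for a large $C$. By convexity, every empirical minimizer is within $C\epsilon_n$ of $\gamma_h(q)$.

The symmetric difference quotient of $\widehat A$ thus differs from $A_h'$ by $O(b_n^2+\epsilon_n/b_n)$, uniformly on $[q_0,q_1]$. By (A10), $|\hat q-q_h|^2\le C(b_n^2+\epsilon_n/b_n)$. Finally, $|\widehat A(\hat q)-A_h(q_h)|\le C(\epsilon_n+|\hat q-q_h|)$, which proves (4). □

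## References

1. Ferraty, F.; Vieu, P. *Nonparametric Functional Data Analysis*; Springer: New York, NY, USA, 2006.
2. Ferraty, F.; Laksaci, A.; Vieu, P. Estimating some characteristics of the conditional distribution in nonparametric functional models. *Stat. Inference Stoch. Process.* **2006**, *9*, 47–76.
3. Ota, H.; Kato, K.; Hara, S. Quantile regression approach to conditional mode estimation. *Electron. J. Stat.* **2019**, *13*, 3120–3160.
4. Azzi, A.; Belguerna, A.; Laksaci, A.; Rachdi, M. The scalar-on-function modal regression for functional time series data. *J. Nonparametr. Stat.* **2024**, *36*, 503–526.
5. Almulhim, F.A.; Alamari, M.B.; Laksaci, A.; Kaid, Z. Modal regression estimation by local linear approach in high-dimensional data case. *Axioms* **2025**, *14*, 537.
6. Barrientos-Marin, J.; Ferraty, F.; Vieu, P. Locally modelled regression and functional data. *J. Nonparametr. Stat.* **2010**, *22*, 617–632.
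7. Belarbi, F.; Chemikh, S.; Laksaci, A. Local linear estimate of the nonparametric robust regression in functional data. *Stat. Probab. Lett.* **2018**, *134*, 128–133.
8. Ferraty, F.; Mas, A.; Vieu, P. Nonparametric regression on functional data: Inference and practical aspects. *Aust. N. Z. J. Stat.* **2007**, *49*, 267–286. Assumptions numbered as in arXiv:math/0603084.
9. Okuno, A.; Shimodaira, H. Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *Adv. Neural Inf. Process. Syst.* **2020**, *33*.
10. Cao, R.; Okuno, A.; Nakagawa, K.; Shimodaira, H. Improving nonparametric classification via local radial regression with an application to stock prediction. arXiv:2112.13951.
11. Adamowicz, T.; Kijowski, A.; Soultanis, E. Asymptotically mean value harmonic functions in doubling metric measure spaces. arXiv:2005.13902.
12. Varopoulos, N.T. Long range estimates for Markov chains. *Bull. Sci. Math.* **1985**, *109*, 225–252.
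13. Carne, T.K. A transmutation formula for Markov chains. *Bull. Sci. Math.* **1985**, *109*, 399–405.
14. Aizenman, M.; Warzel, S. The canopy graph and level statistics for random operators on trees. *Math. Phys. Anal. Geom.* **2006**, *9*, 291–333.
15. Ferraty, F.; Nagy, S. Scalar-on-function local linear regression and beyond. *Biometrika* **2022**, *109*, 439–455.
16. Choquet, G.; Deny, J. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* **1960**, *250*, 799–801.
17. Heinonen, J.; Koskela, P.; Shanmugalingam, N.; Tyson, J.T. *Sobolev Spaces on Metric Measure Spaces*; Cambridge University Press: Cambridge, UK, 2015.
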